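\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\mbR}{\mathbb{R}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\tE}{\tilde{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}

\title{Admissible estimators of a normal mean vector with unknown scale:\\
the sharp growth rate for priors without symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider generalized Bayes estimators of a $p$-variate normal mean under the
invariant prior on the unknown scale and an arbitrary prior measure on the
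standardized mean. Let $M(r)$ be the prior mass of the ball of radius $r$. Without
any symmetry, smoothness or mixture assumption, the estimator is admissible if
$M(r)=O(\log^2 r)$. For $p\ge2$ the exponent $2$ is best possible, and we give the
exact integral test for the growth rate. For priors that are smooth in direction,
$M(r)=O(r^2)$ is enough. In the absence of symmetry, the boundary of admissibility
can differ from the boundary for a known scale by a power of $r$.

\medskip\noindent
\emph{MSC2020:} 62C15, 62C10.\quad
\emph{Keywords:} admissibility, Bayes estimators, nuisance parameter.
\end{abstract}

\section{Introduction}\label{sec:intro}
We ask how fast a prior of arbitrary shape may grow if its generalized Bayes
estimator of a normal mean is to be admissible when the variance is unknown. For
$p,n\ge1$, the data are independent variables
\begin{equation}\label{model}
X\sim N_p(\theta,\sigma^2I_p),\qquad S\sim\sigma^2\chi^2_n,
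\end{equation}
and, with $\eta=1/\sigma^2$, the loss of an estimate $d$ is
\begin{equation}\label{loss}
\eta\|d-\theta\|^2 .
\end{equation}
Let $\mu=\theta/\sigma$. Our priors are
\begin{equation}\label{prior}
\pi(\rd\mu,\rd\eta)=G(\rd\mu)\,\frac{\rd\eta}{\eta},
\end{equation}
where $G$ is a nonzero Borel measure on $\mbR^p$. The only standing assumption is
that
\[
M(r)=G\{\mu:\|\mu\|\le r\}
\]
is bounded by a polynomial in $r$. The generalized Bayes estimator then exists, and
we call it $\delta_G$.

\citet{MS21} took $G$ to be the hierarchical prior
\begin{equation}\label{hier}
\mu\mid\lambda\sim N_p\Bigl(0,\frac{1-\lambda}{\lambda}I_p\Bigr),\qquad
\lambda\sim\lambda^a(1-\lambda)^b,\quad 0<\lambda<1 .
\end{equation}
Theorem 2.1 of their preprint gives admissibility for $-1<a<n/2$ and $b>-1/2$, the
second condition being later relaxed to $b>-1$. \citet{MS23} added the improper cases
$\max(-p/2-1,-2)<a\le-1$, $b>-1$, and $a=-2$, $b\ge0$, $p\ge3$. The estimator is
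inadmissible for $a<-2$ \citep{MS17}. In this family the boundary is therefore
$M(r)\asymp r^2$, the same as the one that follows from \citet{Brown71} for a known
scale. Chapter 3 of \citet{MKS23} gives an account of this theory, which concerns
spherically symmetric scale mixtures of normals. \citet{MS20} treated other
spherically symmetric priors, but only among equivariant estimators. The case of a
finite $G$ belongs to the framework of \citet{BF74}, who gave conditions for
admissibility of invariant procedures that are Bayes with respect to the remaining
parameters. Our main interest is in infinite $G$.

Theorem \ref{thm:main} is a criterion that applies to every $G$, and Theorem
\ref{thm:inad} shows that the growth rate it allows cannot be increased. They have
the following consequences.
\begin{enumerate}
\item If $M(r)=O(\log^2r)$, then $\delta_G$ is admissible, whatever the shape of $G$.
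\item Let $p\ge2$ and let $\bar M(r)=O(r)$ be positive and nondecreasing. Every $G$
with $M\le\bar M$ gives an admissible estimator \emph{if and only if}
\begin{equation}\label{test}
\int_1^\infty\frac{\log r}{r\,\bar M(r)}\,\rd r=\infty .
\end{equation}
\item The bound $M(r)=O(r^2)$ is sufficient for every $G$ when $p=1$, for every
spherically symmetric $G$, and for scale mixtures of non-symmetric densities such as
those behind ridge regression and the Bayesian lasso. This contains the
admissibility theorems for \eqref{hier} quoted above.
\item Put \eqref{hier}, with $b\ge0$, on $p-1$ coordinates of $\mu$, and fix the other
coordinate at a small positive value. The boundary of admissibility then moves from
$a=-2$ to $a=-1$. No such move occurs when the scale is known.
\end{enumerate}

Like \citet{BH82} and \citet{MS21,MS23}, we use the method of \citet{Blyth51}. The
idea of balancing two logarithmic cut-offs is from \citet{MS23}. One step uses the
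symmetrization of \citet{Eaton92,Eaton01}, and our dyadic weights follow the
volume-growth test for recurrence surveyed by \citet{Grig99}. No regularity of $G$ is
needed for two reasons. We integrate by parts in $\eta$ with $\mu$ held fixed, so
that $G$ is never differentiated, and the estimates that decide the rate are
averages over the data, not pointwise bounds.

Section \ref{sec:adm} contains the admissibility theorem and Section \ref{sec:inad}
its converse. Section \ref{sec:cr} has some closing remarks. All lemmas are proved in
the appendices.

\section{Admissibility of generalized Bayes estimators}\label{sec:adm}
Write $\jb{z}=(1+\|z\|^2)^{1/2}$. Let $\phi$ be the standard normal density and put
\[
m(z)=\int\phi(z-\mu)\,G(\rd\mu),\qquad
\kappa(z)=\Bigl\|\Bigl(I_p-\frac{zz^\top}{\|z\|^2}\Bigr)\nabla\log m(z)\Bigr\| .
\]
Thus $\kappa$ measures the departure of $G$ from spherical symmetry. Fix any
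$\epsilon\in(0,1/4]$ and define
\begin{gather*}
A(r)=1+\int_{\|\mu\|\le r}\frac{G(\rd\mu)}{\jb{\mu}^2},\qquad
J(r)=\int_{\|z\|\le r}\jb{z}^{2\epsilon}\kappa(z)^{2+2\epsilon}m(z)\,\rd z,\\
B(r)=A(r)+\min\{M(r),J(r)\}.
\end{gather*}

\begin{thm}\label{thm:main}
In the problem \eqref{model}--\eqref{loss}, $\delta_G$ is admissible among all
estimators if
\begin{equation}\label{main.cond}
\int_1^\infty\frac{\log r}{r\,A(r)B(r)}\,\rd r=\infty .
\end{equation}
\end{thm}

\begin{corollary}\label{cor:main}
Each of the following conditions implies that $\delta_G$ is admissible.
\begin{enumerate}
\item\label{cor:1} $A(\infty)<\infty$, and \eqref{test} holds with $\bar M=1+M$. This
is so whenever $M(r)=O(\log^2r\,\log\log r)$, and in particular for every finite $G$.
\item\label{cor:2} $M(r)=O(r^2)$, and either $p=1$ or $G$ is spherically symmetric.
\item\label{cor:3} $M(r)=O(r^2)$, and $G$ is the mixture of the laws of $\tau\zeta$
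over a measure $\Pi(\rd\tau)$ on $[0,\infty)$. Here $\zeta$ has a positive, locally
Lipschitz probability density $f$ with
$\int\jb{y}^{2\epsilon}\|\nabla\log f(y)\|^{2+2\epsilon}f(y)\,\rd y<\infty$.
\end{enumerate}
\end{corollary}

\begin{remark}
For \eqref{hier}, $M(r)$ is at most a constant times
$\int_0^1\min\{1,(r^2\lambda)^{p/2}\}\lambda^a(1-\lambda)^b\rd\lambda$ when $r\ge2$.
Part \ref{cor:2} therefore applies to all $a\ge-2$ and $b>-1$ for which the estimator
exists, that is, with $a>-p/2-1$. In Part \ref{cor:3}, $f$ may be any nonsingular
normal density, or any nonsingular affine image of a product of Laplace or Student
densities.
\end{remark}

Let $\cR(\delta)$ denote the risk function of $\delta$. For a bounded
$h=h(\mu,\eta)\ge0$ with $0<\int h^2\rd\pi<\infty$, let $\delta_h$ be the Bayes
estimator for $h^2\pi$. Its Bayes risk is finite, being at most that of $X$. Put
\[
\Delta(h)=\int\{\cR(\delta_G)-\cR(\delta_h)\}h^2\,\rd\pi .
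\]
We need a version of Blyth's condition in which $\pi$ need not have full support.

\begin{lemma}\label{lem:blyth}
If $h_i\to1$ pointwise and $\Delta(h_i)\to0$, then $\delta_G$ is admissible.
\end{lemma}

Let $P$ be the $\sigma$-finite joint distribution of $(\mu,\eta,X,S)$, and set
\[
Z=\sqrt\eta X,\qquad V=\eta S,\qquad Y=X/\sqrt S=Z/\sqrt V,\qquad N=p+n .
\]
In the coordinates $(\mu,Z,V,S)$ we have $P=Q\otimes\rd s/s$. Under $Q$ the variables
$\mu$, $Z-\mu$ and $V$ have the product distribution
$G\otimes N_p(0,I_p)\otimes\chi_n^2$, and $Y$ has the finite, positive and smooth
density
\begin{equation}\label{F}
F(y)\propto\int_0^\infty v^{N/2-1}e^{-v/2}m(\sqrt v\,y)\,\rd v .
\end{equation}
We write $E_*$ for posterior expectation given $(X,S)$, and
$\tE[U]=E_*[VU]/E_*[V]$. On functions of $(\mu,Z,V)$, $E_*$ is the $Q$-conditional
expectation given $Y$.

\begin{lemma}\label{lem:form}
We have $\delta_G=X+\sqrt S\,\gamma(Y)$ and $\delta_h=X+\sqrt S\,\gamma_h$, where
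\[
\gamma=\frac{E_*[\sqrt V(\mu-Z)]}{E_*[V]},\qquad
\gamma_h=\frac{E_*[\sqrt V(\mu-Z)h^2]}{E_*[Vh^2]} .
\]
Moreover $\Delta(h)=\int E_*[Vh^2]\,\|\gamma_h-\gamma\|^2\,\rd P$.
\end{lemma}

From here on $h=H(t,u)$, where $H\ge0$ is a $C^1$ function with compact support in
$[0,\infty)\times\mbR$ and
\[
t=\log\jb{\mu},\qquad u=\tfrac12\log(\sigma^2+\|\theta\|^2)=t-\tfrac12\log\eta .
\]
The sample versions of these quantities are
\[
\hat t=\log\jb{Y},\qquad\hat u=\tfrac12\log(S+\|X\|^2),\qquad\hat h=H(\hat t,\hat u).
\]
We enlarge $Q$ and $P$ by a variable $\mu^\circ$ which, given $(Z,V,S)$, is an
independent copy of $\mu$. A superscript $\circ$ indicates that $\mu$ has been replaced
by $\mu^\circ$. Finally let
\[
\xi=2+\|Z-\mu\|+V+|\log V| .
\]
In this section and in Appendices \ref{app:A} and \ref{app:C}, $C$ denotes a constant
that may change from line to line. It may depend on $p,n,G,\epsilon$, but never on $H$,
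$T$ or $r$.

The next lemma bounds the integrand of $\Delta(h)$. Only the angular part of
$\nabla\log m$ enters.

\begin{lemma}\label{lem:integrand}
There is a vector function $W$ of $(\mu,Z,V)$, not depending on $H$, with
$\|W\|\le C\xi/\jb{Z}+\kappa(Z)$ and
\begin{multline*}
E_*[Vh^2]\,\|\gamma_h-\gamma\|^2\le
CE_*\Bigl[\|\mu-\mu^\circ\|^2(h-h^\circ)^2+\jb{Z}^{-2}H_u(t,u)^2\\
+\|W\|^2\bigl\{(h-\hat h)^2+\tE[(h-\hat h)^2]\bigr\}\Bigr].
\end{multline*}
\end{lemma}

The functions $A$ and $B$ arise when these terms are integrated.

\begin{lemma}\label{lem:int}
There is a constant $c_*$ such that the following hold for all $T\ge1$, with
$1_T=1\{\min(t,\hat t)\le T\}$.
\begin{enumerate}
\item\label{int:1}
$\int\|\mu-\mu^\circ\|^2(t-t^\circ)^21\{\min(t,t^\circ)\le T\}\rd Q
+\int\jb{Z}^{-2}1\{t\le T\}\rd Q\le CA(e^{c_*T})$.
\item\label{int:2}
$\int\|W\|^2(\zeta+\tE[\zeta])\,\rd Q\le CA(e^{c_*T})$ for $\zeta=(u-\hat u)^21_T$.
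\item\label{int:3}
$\int\|W\|^2(\zeta+\tE[\zeta])\,\rd Q\le CB(e^{c_*T})$ for $\zeta=(t-\hat t)^21_T$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:Delta}
Suppose that, for some $\alpha_j,\beta_j\ge0$ and all $t\ge0$,
\[
\int H_u(t,u)^2\rd u\le\sum_{j\ge1}\alpha_j1\{t\le2^j\},\qquad
\int H_t(t,u)^2\rd u\le\sum_{j\ge1}\beta_j1\{t\le2^j\}.
\]
Then $\Delta(h)\le C\sum_j(\alpha_jA_j+\beta_jB_j)$, where $A_j=A(\exp(c_*2^j))$ and
$B_j=B(\exp(c_*2^j))$.
\end{lemma}

\subsection{Proof of Theorem \ref{thm:main}}
Put $g_j=4^j/(A_jB_j)$ and $\Sigma_j=1+g_1+\dots+g_j$. Since $A$ and $B$ are
nondecreasing, \eqref{main.cond} gives $\sum g_j=\infty$. By the Abel--Dini theorem,
$\sum g_j/\Sigma_j=\infty$ too.

Let $L_j$ be the power of two in $[A_j\Sigma_j,2A_j\Sigma_j)$, so that
$L_j\uparrow\infty$. Call a nonempty set $\{j:L_j=L\}$ a block. On a block,
$A_j\Sigma_j$ grows by a factor of at most two, and hence so does $\Sigma_j$.
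Therefore
\begin{equation}\label{block}
\sum_{j:L_j=L}g_j/\Sigma_j\le2 .
\end{equation}
Given $i$, choose $i'$ with $D=\sum_{j=i}^{i'}g_j/\Sigma_j\ge i$. Set
$c_j=g_j/(D\Sigma_j)$ for $i\le j\le i'$ and $c_j=0$ otherwise. Then $\sum c_j=1$, and
$c(L)=\sum_{j:L_j=L}c_j\le2/D$ by \eqref{block}.

Fix a smooth $\chi:\mbR\to[0,1]$ that equals $1$ on $[-1/2,1/2]$ and vanishes outside
$(-1,1)$. Let $h_i$ correspond to
\[
H(t,u)=\sum_jc_j\,\chi(t/2^j)\,\chi(u/L_j).
\]
This function equals $1$ for $t\le2^{i-1}$ and $|u|\le L_i/2$, so $h_i\to1$ pointwise.

For each $t$, at most one of the numbers $\chi'(t/2^j)$ is nonzero. In Lemma
\ref{lem:Delta} we can thus take $\beta_j=Cc_j^2L_j/4^j$, and then
\[
\sum_j\beta_jB_j\le C\sum_jc_j^2\Sigma_j/g_j=C/D .
\]
Likewise, for each $u$, $\chi'(u/L)$ is nonzero for at most one power of two $L$. We
can take $\alpha_j=Cc(L_j)^2/L_j$ if $j$ is the last index of its block, and
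$\alpha_j=0$ otherwise. Since $A_j\le L_j$,
\[
\sum_j\alpha_jA_j\le C\sum_Lc(L)^2\le C/D .
\]
Hence $\Delta(h_i)\le C/i$, and Lemma \ref{lem:blyth} applies. \qed

\subsection{Proof of Corollary \ref{cor:main}}
In Part \ref{cor:1}, $AB\le C(1+M)$. In the other two parts $A(r)=O(\log r)$, so it is
enough to show that $J(r)=O(\log r)$. In Part \ref{cor:2} we have $\kappa=0$.

For Part \ref{cor:3}, choose $r_0$ with $\Pr(\|\zeta\|\le r_0)\ge1/2$. Then
$\Pi[0,r]\le2M(r_0r)=O(r^2)$. Let $\Xi=\mu-Z$ if $\tau<1$, and
$\Xi=\tau^{-1}\nabla\log f(\zeta)$ if $\tau\ge1$. Integration by parts in $\zeta$ shows
that $\nabla\log m(Z)=E[\mu-Z\mid Z]=E[\Xi\mid Z]$. For $\tau\ge1$ we also have
$\jb{Z}\le\tau\jb{\zeta}(1+\|Z-\mu\|)$. Jensen's inequality now gives, for $r\ge2$,
\[
J(r)\le C\int_{[0,r]}\frac{\Pi(\rd\tau)}{1+\tau^2}
+Cr^{2\epsilon}\int_{(r,\infty)}\frac{\Pi(\rd\tau)}{\tau^{2+2\epsilon}}=O(\log r),
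\]
as required. \qed

\section{Inadmissibility of generalized Bayes estimators}\label{sec:inad}
Let $p\ge2$ and $q=p-1$, and split vectors as $\mu=(\mu_1,\mu_2)\in\mbR\times\mbR^q$.
For a number $\mu_0>0$ and a function $w\ge0$ with
$0<\int_0^\infty e^{-qu}w(u)\rd u<\infty$, let $G$ be given by
\begin{equation}\label{example}
\mu_1=\mu_0,\qquad \mu_2\mid u\sim N_q(0,(e^{2u}-1)I_q),\qquad u\sim w(u),\quad u>0 .
\end{equation}
Here $t$ and $u$ no longer have their meaning from Section \ref{sec:adm}. The
substitution $\lambda=e^{-2u}$ shows that the choice
\begin{equation}\label{wab}
w(u)=2e^{-2(a+1)u}(1-e^{-2u})^b
\end{equation}
gives $\mu_2$ the hierarchical prior \eqref{hier} in dimension $q$.

\begin{thm}\label{thm:inad}
There is a $\mu_*=\mu_*(n,p)>0$ such that the following hold for $0<\mu_0\le\mu_*$.
\begin{enumerate}
\item\label{inad:1} Let $\bar M$ be any positive nondecreasing function on
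$[1,\infty)$ for which the integral in \eqref{test} converges. Then some prior
\eqref{example} satisfies $M(r)\le\bar M(r)$ for all $r\ge1$ and has $\delta_G$
inadmissible.
\item\label{inad:2} For the prior \eqref{example}--\eqref{wab} with $a>-q/2-1$ and
$b\ge0$, $\delta_G$ is admissible if and only if $a\ge-1$.
\end{enumerate}
In the inadmissible cases, some scale equivariant estimator has strictly smaller risk
than $\delta_G$ at every $(\theta,\sigma)$.
\end{thm}

Since $M(r)=O(r)$ implies $A(\infty)<\infty$, Corollary \ref{cor:main} and Theorem
\ref{thm:inad} determine the growth rate exactly.

\begin{corollary}\label{cor:sharp}
Let $p\ge2$, and let $\bar M(r)=O(r)$ be positive and nondecreasing on $[1,\infty)$.
Then $\delta_G$ is admissible for every $G$ with $M\le\bar M$ on $[1,\infty)$ if and
only if \eqref{test} holds.
\end{corollary}

\begin{remark}
If $\sigma=1$ is known, the prior in Part \ref{inad:2} gives an estimator
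$(\mu_0,\delta(X_2))$, where $\delta$ is admissible in dimension $q$ for $a\ge-2$
\citep{Brown71}. On the hyperplane $\mu_1=\mu_0$ the statistic $X_2$ is sufficient. By
strict convexity of the loss, any estimator that is at least as good there equals
$(\mu_0,\delta(X_2))$ almost everywhere. So for $-2\le a<-1$, with $a>-q/2-1$, the same
prior gives an admissible estimator for a known scale and an inadmissible one for an
unknown scale.
\end{remark}

The risk of a scale equivariant estimator depends only on $\mu$, so we set $\sigma=1$
and write $E_\mu$ for expectation. For a scale equivariant $\psi(X,S)$,
\begin{equation}\label{riskdiff}
\cR(\delta_G+\psi)-\cR(\delta_G)=2\cL\psi(\mu)+E_\mu\|\psi\|^2,\qquad
\cL\psi(\mu)=E_\mu[\psi\cdot(\delta_G-\mu)] .
\end{equation}
The first lemma holds for any $G$. It shows that an improvement is needed only for
large $\mu$.

\begin{lemma}\label{lem:patch}
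Let $E_\mu\|\psi\|^2$ be locally bounded. Let $U$ be a smooth, positive, bounded
function on $\mbR^p$ with $\int E_\mu[U(Y)]G(\rd\mu)=\infty$. Suppose that, for some
$c_0>0$ and all $\mu$ outside a compact set,
\[
\cL\psi(\mu)\le-c_0E_\mu[\|\psi\|^2+U(Y)] .
\]
Then some scale equivariant estimator has strictly smaller risk than $\delta_G$
everywhere.
\end{lemma}

Our $\psi$ changes only the first coordinate of $\delta_G$. Put
$R=(X_1^2+S)^{1/2}$, $\omega=X_1/R$ and
\[
v(t)=\int_0^\infty w(u)k(t-u)\,\rd u,\qquad k(t)=(2\pi)^{-q/2}\exp(qt-e^{2t}/2).
\]

\begin{lemma}\label{lem:first}
For the prior \eqref{example}, the $Q$-density of $\log\|Z_2\|$ is proportional to $v$,
and $M(r)\le C\int_{-\infty}^{\log(r+1)}v(t)\rd t$. The first coordinate of $\delta_G$
is $R\,d(\omega,\log(\|X_2\|/R))$, where
\begin{equation}\label{d}
d(\omega,t)=\mu_0\,
\frac{\int_0^\infty\rho^{n+1}e^{-\rho^2/2+\mu_0\omega\rho}\,v(t+\log\rho)\,\rd\rho}
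{\int_0^\infty\rho^{n+2}e^{-\rho^2/2+\mu_0\omega\rho}\,v(t+\log\rho)\,\rd\rho}.
\end{equation}
Let $d_c(\omega)$ denote \eqref{d} with $v(t)$ replaced by $e^{ct}$. If $w$ is
nondecreasing and $\mu_0\le1$, then $0<d(\omega,t)\le d_0(\omega)\le C_n\mu_0$, where
$C_n$ depends only on $n$.
\end{lemma}

The next lemma finds a direction of improvement for the limiting estimators
$Rd_c(\omega)$. Write $\dot d=\partial d_c/\partial c|_{c=0}$.

\begin{lemma}\label{lem:oned}
There are $\mu_*,C>0$, depending only on $(n,p)$, with the following property. For
$0<\mu_0\le\mu_*$ and $0\le c\le q$ there is a number $\tau_c$, with
$|\tau_c|\le C\mu_0$, such that
\[
D_c(\mu_1)=E_{\mu_1}[(X_1-\tau_cR)(Rd_c(\omega)-\mu_1)]
\]
satisfies $\sup_{\mu_1}D_c(\mu_1)<0$ if $c>0$. For $c=0$,
\[
D_0(\mu_1)\le-\tfrac12(\mu_1-\mu_0)^2\qquad\text{and}\qquad
\beta:=-E_{\mu_1=\mu_0}[(X_1-\tau_0R)R\,\dot d(\omega)]>0 .
\]
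\end{lemma}

For Part \ref{inad:1} of the theorem we need a regular prior lying below $\bar M$.

\begin{lemma}\label{lem:w}
Let $\bar M$ be as in Part \ref{inad:1} of Theorem \ref{thm:inad}. There is a
nondecreasing $w$ such that $M\le\bar M$ on $[1,\infty)$,
$\int_1^\infty\rd t/v(t)<\infty$ and, for $t\ge1$,
\[
v(t)\le Ct^2,\qquad 0\le v'(t)\le Cv(t)/t,\qquad|v''(t)|\le Cv(t)/t^2 .
\]
\end{lemma}

We treat two cases together.
\begin{description}
\item[Case I.] $w$ is given by Lemma \ref{lem:w} and $c=0$. Let $j$ be a smooth
positive function on $\mbR$, constant on $(-\infty,0]$, with
$j(t)=\{v(t)\int_t^\infty\rd z/v(z)\}^{-1}$ for $t\ge1$.
\item[Case II.] $w$ is given by \eqref{wab} with $-q/2-1<a<-1$ and $b\ge0$. Let
$c=-2(a+1)\in(0,q)$ and $j\equiv1$.
\end{description}
In both cases $w$ is nondecreasing. Define
\[
\psi=j(\log\|Y_2\|)\,(X_1-\tau_cR)\,(1,0,\dots,0)^\top,\qquad U(y)=j(\log\|y_2\|)^2 .
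\]

\begin{lemma}\label{lem:cond}
Let $\mu_*(n,p)$ be small enough. In both cases $j$ is bounded, $t^2j(t)\to\infty$ as
$t\to\infty$, and $\int j^2v\,\rd t=\infty$. Let $E^t_\mu$ denote expectation given
$\log\|X_2\|=t$. There are $c_1,C,t_0>0$ such that, for all $\mu$ and $t$,
\begin{align}
c_1j(t)^2\le E^t_\mu[U(Y)]&\le E^t_\mu[\|\psi\|^2+U(Y)]\le C(1+\mu_1^2)j(t)^2,
\label{cond.1}\\
E_\mu^t[\psi\cdot(\delta_G-\mu)]&\le-c_1(1+\mu_1^2)j(t)^2
+C\,1\{|\mu_1|\le C,\ t\le t_0\}.\label{cond.2}
\end{align}
\end{lemma}

\subsection{Proof of Theorem \ref{thm:inad}}
If $a\ge-1$ and $b\ge0$ in \eqref{wab}, then $w$ and $v$ are bounded. So
$M(r)=O(\log r)$ by Lemma \ref{lem:first}, and $\delta_G$ is admissible by Corollary
\ref{cor:main}.

In Cases I and II, average \eqref{cond.2} over $X_2$. As $\|\mu_2\|\to\infty$,
$E_\mu[j(\log\|X_2\|)^2]$ is at least of order $(\log\|\mu_2\|)^{-4}$, whereas
$\Pr_\mu(\log\|X_2\|\le t_0)$ decays exponentially in $\|\mu_2\|$. Hence, outside a
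compact set of values of $\mu$,
\[
\cL\psi(\mu)\le-\frac{c_1}{2}(1+\mu_1^2)E_\mu[j(\log\|X_2\|)^2]
\le-\frac{c_1}{2C}E_\mu[\|\psi\|^2+U(Y)],
\]
where the second step is \eqref{cond.1}. By \eqref{cond.1} and Lemma \ref{lem:first},
$\int E_\mu[U(Y)]G(\rd\mu)$ is at least a positive multiple of $\int j^2v\,\rd t=\infty$.
Lemma \ref{lem:patch} now gives the dominating estimator. \qed

\section{Concluding remarks}\label{sec:cr}
When only the size of the prior is controlled and $p\ge2$, the critical growth is
$\log^2r$ and not $r^2$. The agreement between the known and unknown scale boundaries
found by \citet{MS23} depends on the angular regularity of their priors, which Theorem
\ref{thm:main} measures by $J$. Radial regularity is not needed for the rate $r^2$.

The problem \eqref{model}--\eqref{loss} is the canonical form of full-rank Gaussian
regression under prediction loss. Corollary \ref{cor:main} therefore covers horseshoe,
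spike-and-slab and model-averaged $g$-priors with proper hyperpriors, when they are
placed on the whole coefficient vector, scaled by $\sigma$, and combined with
$\rd\eta/\eta$.

Corollary \ref{cor:sharp} is exact as a statement about growth rates. We do not claim
that \eqref{main.cond} is necessary for an individual prior, and we have not pursued
logarithmic refinements of the rate $r^2$. We also leave open whether Theorem
\ref{thm:inad} holds for large $\mu_0$.

\appendix
\section{Proofs of lemmas in Section \ref{sec:adm}}\label{app:A}
Fix $K\ge1$ with $\int\jb{\mu}^{-K}G(\rd\mu)<\infty$, and put
$\rho^2=V+\|Z\|^2=V\jb{Y}^2$. Some auxiliary estimates are collected in Appendix
\ref{app:C}.

\subsection{Proof of Lemma \ref{lem:blyth}}
Let $\cR(\delta')\le\cR(\delta_G)$ everywhere, and put $\delta''=(\delta'+\delta_G)/2$.
By the parallelogram identity,
$\cR(\delta'')+\frac14E[\eta\|\delta'-\delta_G\|^2]\le\cR(\delta_G)$. For large $i$,
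$\Delta(h_i)$ is finite, so the right side is integrable for $h_i^2\pi$. As
$\delta_{h_i}$ is Bayes,
\[
\int E[\eta\|\delta'-\delta_G\|^2]\,h_i^2\,\rd\pi\le4\Delta(h_i).
\]
By Fatou's lemma the expectation vanishes at some parameter value. All sampling
densities are positive, so $\delta'=\delta_G$ almost everywhere.

\subsection{Proof of Lemma \ref{lem:form}}
The posterior loss $E_*[\eta h^2\|d-\theta\|^2]$ is minimized at
$\delta_h=E_*[\eta h^2\theta]/E_*[\eta h^2]$, and it exceeds its minimum by
$E_*[\eta h^2]\|d-\delta_h\|^2$. The choice $h\equiv1$ gives $\delta_G$. It remains to
substitute $\eta=V/S$ and $\eta(\theta-X)=\sqrt{V/S}\,(\mu-Z)$, and to integrate.

\subsection{Proof of Lemma \ref{lem:integrand}}
Let $e=Y/\|Y\|=Z/\|Z\|$ and $\Omega=I_p-ee^\top$. Both are functions of the data.

\emph{Angular part.} Condition further on $\eta$. The conditional mean of $\mu-Z$ is
$\nabla\log m(Z)$. Hence
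\begin{equation}\label{ang}
E_*[\sqrt V\,\Omega(\mu-Z)h^2]=E_*[\sqrt V\,\Omega\nabla\log m(Z)\,h^2]
+\tfrac12E_*[\sqrt V\,\Omega(\mu-\mu^\circ)(h-h^\circ)(h+h^\circ)].
\end{equation}

\emph{Radial part.} With respect to $\pi$, the posterior density is proportional to
$\eta^{N/2}\exp(-\|Z-\mu\|^2/2-V/2)$. Let $\partial=2\eta\,\partial/\partial\eta$, with
$\mu$ and the data held fixed. Then $\partial Z=Z$, $\partial V=2V$ and
$\partial h=-H_u$. For $f=1$ and for $f=h^2\sqrt V\|Z\|/\jb{Z}^2$, integration by parts
in $\eta$ has no boundary terms and gives
\begin{equation}\label{parts}
E_*[\partial f+\{N+Z\cdot(\mu-Z)-V\}f]=0 .
\end{equation}
Since $\partial\log(\sqrt V\|Z\|/\jb{Z}^2)=2/\jb{Z}^2$, the second choice of $f$ yields
\begin{equation}\label{rad}
E_*[\sqrt V\,e\cdot(\mu-Z)h^2]=E_*[\sqrt V\,W_1h^2]
+2E_*[\sqrt V\,\|Z\|\jb{Z}^{-2}hH_u],
\end{equation}
where
\[
W_1=\jb{Z}^{-2}\bigl\{e\cdot(\mu-Z)+\|Z\|(V-N-2\jb{Z}^{-2})\bigr\}.
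\]

Put $W=W_1e+\Omega\nabla\log m(Z)$, which obeys the stated bound. By \eqref{ang},
\eqref{rad} and the Cauchy--Schwarz inequality,
$E_*[\sqrt V(\mu-Z)h^2]=E_*[\sqrt VWh^2]+r_h$ with
\[
\|r_h\|^2\le CE_*[Vh^2]\,
E_*\bigl[\|\mu-\mu^\circ\|^2(h-h^\circ)^2+\jb{Z}^{-2}H_u^2\bigr].
\]
The same identities hold for $h\equiv1$, with no remainder. Thus
$W_0=W-\sqrt V\gamma$ satisfies $E_*[\sqrt VW_0]=0$, and
$\|\gamma\|^2E_*[V]\le E_*\|W\|^2$. With $\bar h=\tE[h]$ we obtain
\[
E_*[Vh^2](\gamma_h-\gamma)=r_h+E_*[\sqrt VW_0(h-\bar h)(h+\bar h)] .
\]
Because $E_*[V(h+\bar h)^2]\le4E_*[Vh^2]$, the squared norm of the last term is at most
$4E_*[Vh^2]$ times
\[
E_*[\|W_0\|^2(h-\bar h)^2]\le2E_*[\|W\|^2(h-\bar h)^2]
+2E_*[\|W\|^2]\,\tE[(h-\bar h)^2].
\]
To finish, use $(h-\bar h)^2\le2(h-\hat h)^2+2(\bar h-\hat h)^2$ and
$\tE[(h-\bar h)^2]+(\bar h-\hat h)^2=\tE[(h-\hat h)^2]$.

\subsection{Proof of Lemma \ref{lem:int}}
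Let $r=e^{4(K+3)T}$ and $c_*=8(K+3)$, so that $r^2=e^{c_*T}$.

[Part \ref{int:1}] By symmetry, the first integral is at most twice its part over
$\{\xi^\circ\le\xi\}$. On that set $\|\mu-\mu^\circ\|\le2\xi$ and, by Lemma
\ref{lem:elem}, $\jb{\mu}\le\xi^2\jb{\mu^\circ}$. So
$|t-t^\circ|\le2\xi^3/\jb{\mu}$, and the indicator forces $\jb{\mu}\le\xi^2e^T$. In the
second integral, $\jb{Z}^{-2}\le\xi^2\jb{\mu}^{-2}$. Both are therefore bounded by
\eqref{basic}.

[Parts \ref{int:2} and \ref{int:3} on $\jb{Y}\le r$] We use the tame variables of Lemma
\ref{lem:tame}, of which $\|W\|$ is one. In Part \ref{int:3}, $\zeta+\tE[\zeta]$ is at
most the tame variable $\xi^2+\tE[\xi^2]$, and
$\|W\|^2\le C\xi^2\jb{Z}^{-2}+2\kappa(Z)^2$. So \eqref{tame.int} gives the bound
$CB(r^2)$.

In Part \ref{int:2}, Lemma \ref{lem:elem} gives $\zeta\le4\xi^4\jb{Z}^{-2}$ and
$\rho^2\zeta\le4\xi^5$. By Lemma \ref{lem:post} and Jensen's inequality,
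\[
\tE[\zeta]=\frac{E_*[\rho^2\zeta]}{E_*[\rho^2]}
\le\frac{CE_*[\xi^5]}{E_*[1+\rho^2]}\le CE_*[\xi^5]\,E_*[\jb{Z}^{-2}].
\]
The integral over $\jb{Y}\le r$ is thus at most
\[
C\int_{\jb{Y}\le r}\jb{Z}^{-2}\bigl\{\|W\|^2\xi^4+E_*[\|W\|^2]E_*[\xi^5]\bigr\}\rd Q
\le CA(r^2),
\]
again by \eqref{tame.int}.

[Parts \ref{int:2} and \ref{int:3} on $\jb{Y}>r$] Here $\hat t>T$, so in both parts
$\zeta\le4\xi^41\{t\le T\}$. Lemmas \ref{lem:elem} and \ref{lem:post} give
\[
\|W\|\le C\xi\jb{\mu},\qquad E_*\|W\|^2\le C\jb{Y}^{1/4},\qquad
\tE[\zeta]\le CE_*[\rho^2\zeta],\qquad\rho^2\le\xi^3\jb{\mu}^2 .
\]
Using $\jb{Y}^{1/4}\le r^{-1/4}\jb{Y}^{1/2}$, we bound the integral by
\begin{align*}
Cr^{-1/4}\int_{t\le T}\jb{Y}^{1/2}\xi^7\jb{\mu}^2\,\rd Q
&\le Cr^{-1/4}\int_{t\le T}(1+V^{-1/4})\xi^8\jb{\mu}^3\,\rd Q\\
&\le Cr^{-1/4}e^{(K+3)T}=C .
\end{align*}
This suffices because $B\ge A\ge1$.

\subsection{Proof of Lemma \ref{lem:Delta}}
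Denote the two majorants by $\bar\alpha(t)$ and $\bar\beta(t)$. They are nonincreasing,
so Minkowski's inequality gives, with $t_{\min}=\min(t_1,t_2)$,
\begin{equation}\label{mink}
\int\{H(t_1,u+z)-H(t_2,u)\}^2\rd u
\le2z^2\bar\alpha(t_{\min})+2(t_1-t_2)^2\bar\beta(t_{\min}).
\end{equation}
Integrate the bound of Lemma \ref{lem:integrand} against $P=Q\otimes\rd s/s$. The outer
$E_*$ disappears, and we integrate over $s$ first. This integration commutes with $\tE$,
because the posterior law of $(\mu,Z,V)$ depends only on $Y$.

For fixed $(\mu,\mu^\circ,Z,V)$ we have $\rd s/s=2\,\rd u$, while $t$, $t^\circ$,
$\hat t$, $u-\hat u$ and $u-u^\circ=t-t^\circ$ do not change. By \eqref{mink},
\begin{align*}
\int(h-h^\circ)^2\frac{\rd s}{s}
&\le4(t-t^\circ)^2(\bar\alpha+\bar\beta)(\min(t,t^\circ)),
\qquad\int H_u^2\,\frac{\rd s}{s}\le2\bar\alpha(t),\\
\int(h-\hat h)^2\frac{\rd s}{s}
&\le4(u-\hat u)^2\bar\alpha(\min(t,\hat t))+4(t-\hat t)^2\bar\beta(\min(t,\hat t)).
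\end{align*}
Expand $\bar\alpha$ and $\bar\beta$, apply Lemma \ref{lem:int} with $T=2^j$ to each
term, and use $A\le B$.

\section{Proofs of lemmas in Section \ref{sec:inad}}\label{app:B}

\subsection{Proof of Lemma \ref{lem:patch}}
By Lemmas \ref{lem:form} and \ref{lem:post},
$\|\delta_G-X\|^2\le SE_*[\xi^2]/E_*[V]\le C(S+\|X\|^2)\jb{Y}^{1/4}$. So
$\cR(\delta_G)$ is finite and locally bounded, and $\cL\psi$ is locally bounded too.

We first compute $\cL$ for compactly supported perturbations. From \eqref{F},
$\nabla\log F=E_*[\sqrt V(\mu-Z)]$. From \eqref{parts} with $f=1$,
$E_*[V]=N+y\cdot\nabla\log F$. Hence
\[
\gamma=\frac{\nabla\log F}{N+y\cdot\nabla\log F}.
\]
For a smooth, compactly supported vector field $f$ on $\mbR^p$, put
\[
g=N^{-1}f\cdot\nabla\log F,\qquad\varphi(y)=f(y)+g(y)y,\qquad\psi_0=\sqrt S\varphi(Y).
\]
Then $\varphi\cdot\gamma=g$. The normal and chi-square integration by parts identities
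give
\begin{align*}
E_\mu[\psi_0\cdot(X-\mu)]&=E_\mu[\operatorname{div}f+pg+Y\cdot\nabla g],\\
E_\mu[\psi_0\cdot(\delta_G-X)]&=E_\mu[Sg(Y)]=E_\mu[ng-Y\cdot\nabla g].
\end{align*}
Adding these, we find
\begin{equation}\label{div}
\cL\psi_0(\mu)=E_\mu[\{F^{-1}\operatorname{div}(Ff)\}(Y)] .
\end{equation}
The chi-square identity also gives
$E_\mu\|\psi_0\|^2=E_\mu[n\|\varphi\|^2-Y\cdot\nabla\|\varphi\|^2]\le C_fE_\mu[U(Y)]$,
since $\varphi$ has compact support and $U$ is positive and continuous.

Let $U_0$ be a large multiple of a smooth, nonnegative, compactly supported bump
function. As $E_\mu[U_0(Y)]$ is positive and continuous in $\mu$, we can arrange that
\[
\cL\psi\le E_\mu[U_0(Y)]-c_0E_\mu[\|\psi\|^2+U(Y)]\qquad\text{for all }\mu .
\]
By assumption $\int UF\,\rd y=\infty$. So there is a smooth, compactly supported $U_1$
with $0\le U_1\le c_0U/2$ and $\int U_1F\,\rd y=\int U_0F\,\rd y$. A smooth, compactly
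supported function on $\mbR^p$ with integral zero is the divergence of a smooth,
compactly supported field. We may therefore choose $f$ with
$\operatorname{div}(Ff)=(U_1-U_0)F$.

By \eqref{div}, $\psi_1=\psi+\psi_0$ satisfies
$\cL\psi_1\le-(c_0/2)E_\mu[\|\psi\|^2+U(Y)]<0$ for all $\mu$. Consequently
$E_\mu\|\psi_1\|^2\le-C_1\cL\psi_1$ for some constant $C_1>0$. By \eqref{riskdiff},
\[
\cR(\delta_G+\psi_1/C_1)-\cR(\delta_G)\le\cL\psi_1/C_1<0 .
\]

\subsection{Proof of Lemma \ref{lem:first}}
Given $u$, we have $Z_2\sim N_q(0,e^{2u}I_q)$. So $Z_2$ has $Q$-density
$\|z_2\|^{-q}v(\log\|z_2\|)$, which gives the density of $\log\|Z_2\|$. The bound on $M$
follows because $\Pr_\mu(\|Z_2\|\le r+1)$ is bounded below, uniformly in $r$ and
$\|\mu\|\le r$.

The posterior density of $\sqrt\eta R$ at $\rho$ is proportional to
\[
\rho^ne^{-\rho^2/2+\mu_0\omega\rho}\,v(\log(\|X_2\|/R)+\log\rho).
\]
The first coordinate of $\delta_G$ is $\mu_0E_*[\sqrt\eta]/E_*[\eta]$, and \eqref{d}
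follows.

If $w$ is nondecreasing, so is $v$. Now $d_0/\mu_0$ is the mean of $1/\rho$ under the
density proportional to $\rho^{n+2}e^{-\rho^2/2+\mu_0\omega\rho}$. Weighting this
density by a nondecreasing function cannot increase that mean, so $d\le d_0$. Finally,
$d_0/\mu_0$ is a continuous function of $\mu_0\omega\in[-1,1]$.

\subsection{Proof of Lemma \ref{lem:oned}}
Let $\nu=n+1$, and write $d_c(\omega)=\mu_0g_c(\mu_0\omega)$, where $g_c(z)$ is smooth
in $c>-1$ and $z\in\mbR$. Evaluating the gamma integrals gives
\[
\alpha_c:=g_c(0)=\frac{\Gamma((\nu+c+1)/2)}{\sqrt2\,\Gamma((\nu+c+2)/2)},\qquad
g_c'(0)=1-(\nu+c+1)\alpha_c^2 .
\]
When $\mu_1=\mu_0$, the density of $R$ given $\omega$ is proportional to
$\rho^ne^{-\rho^2/2+\mu_0\omega\rho}$. Therefore
\begin{equation}\label{bayes.id}
E_{\mu_0}[R^{1+c}(Rd_c(\omega)-\mu_0)\mid\omega]=0 .
\end{equation}

\emph{Rescaling.} Put $\mu_1=\mu_0x$ and $\tau_c=\mu_0l$. Then $D_c/\mu_0^2$ equals
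\[
\Phi(\mu_0,c,x,l)=-x^2+l\,E_{\mu_0x}[xR-R^2g_c(\mu_0\omega)]
+\mu_0^{-1}E_{\mu_0x}[R^2\omega g_c(\mu_0\omega)] .
\]
When $\mu_1=0$, the variables $R$ and $\omega$ are independent, with $E\omega=0$,
$E\omega^2=1/\nu$, $ER=\nu\alpha_0$, $ER^2=\nu$ and $ER^3=\nu(\nu+1)\alpha_0$. Hence
$\Phi$ extends smoothly across $\mu_0=0$, with
\[
\Phi(0,c,x,l)=-x^2+\nu l(\alpha_0x-\alpha_c)+(\nu+1)\alpha_0\alpha_cx
+1-(\nu+c+1)\alpha_c^2 .
\]
As a function of $(x,l)$, this has exactly one critical point. It is nondegenerate and
has $x=\alpha_c/\alpha_0$. By the implicit function theorem and compactness, it extends
to a smooth family of critical points $(x(\mu_0,c),l(\mu_0,c))$ for small $|\mu_0|$ and
$0\le c\le q$. Set $\tau_c=\mu_0l(\mu_0,c)$, and let $\Psi(\mu_0,c)$ be the critical
value.

\emph{The sign of $\Psi$.} Substitution gives
\[
\Psi(0,c)=\alpha_c^2(\alpha_c^{-2}-c-\alpha_0^{-2})
=2\alpha_c^2\Bigl\{\vartheta\Bigl(\frac{\nu+c}2\Bigr)
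-\vartheta\Bigl(\frac\nu2\Bigr)\Bigr\},
\]
where
\[
\vartheta(z)=\frac{\Gamma(z+1)^2}{\Gamma(z+1/2)^2}-z
=\sum_{i\ge1}\frac{\{(-1/2)_i\}^2}{i!\,(z+1)_{i-1}} .
\]
The series is Gauss's formula for ${}_2F_1(-\frac12,-\frac12;z;1)$, used in this way by
\citet{Watson59}. It shows that $\vartheta'<0$. So $\Psi(0,c)<0$ for $c>0$, and
$\partial_c\Psi(0,0)<0$.

Now let $c=0$. The function $\partial_l\Phi$ does not depend on $l$, and it is strictly
increasing in $x$ near $(\mu_0,x)=(0,1)$. By \eqref{bayes.id}, $\Phi(\mu_0,0,1,l)=0$ for
all $l$. It follows that $x(\mu_0,0)=1$ and $\Psi(\mu_0,0)=0$.

Thus $\Psi(\mu_0,c)/c$ extends continuously to $c=0$. It is negative on $[0,q]$ when
$\mu_0=0$, and hence also for all small $\mu_0$. This gives $\Psi(\mu_0,c)<0$ for $c>0$.
Since $\partial_c\Psi=\partial_c\Phi$ at the critical point, it also gives
$\beta=-\mu_0^2\,\partial_c\Psi(\mu_0,0)>0$.

\emph{Concavity.} Write
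\[
D_c(\mu_1)=-\mu_1^2+\tau_c\mu_1E_{\mu_1}[R]
+E_{\mu_1}[R^2(\omega-\tau_c)d_c(\omega)] .
\]
Derivatives in $\mu_1$ of these expectations are expectations of derivatives in $X_1$,
and $\partial R/\partial X_1=\omega$, $\partial\omega/\partial X_1=(1-\omega^2)/R$. So
the last term has second derivative $O(\mu_0)$, uniformly in $\mu_1$ and $c$. Also
\[
|(\mu_1E_{\mu_1}[R])''|\le2+|\mu_1|E_{\mu_1}[1/R]
\le3+E_{\mu_1}[|X_1-\mu_1|/R]\le C,
\]
by H\"older's inequality and $E_{\mu_1}[R^{-3/2}]\le E_0[R^{-3/2}]<\infty$. For small
$\mu_0$ we therefore have $D_c''\le-1$ on all of $\mbR$, and
\[
D_c(\mu_1)\le\mu_0^2\Psi(\mu_0,c)-\tfrac12\{\mu_1-\mu_0x(\mu_0,c)\}^2 .
\]
The assertions about $D_c$ and $D_0$ follow.

\subsection{Proof of Lemma \ref{lem:w}}
Define $w$ by
\[
\frac1{w(u)}=\int_1^\infty\frac{z^2}{(z+u)^2}\,\frac{\rd z}{\bar M(e^z)} .
\]
Then $\int_0^\infty\rd u/w(u)=\int_1^\infty z\,\rd z/\bar M(e^z)<\infty$. The function
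$w$ is increasing, $w(u)\le w(0)(1+u)^2$, and $|w^{(i)}(u)|\le Cw(u)/(1+u)^i$ for
$i=1,2$. In particular $w(u)/w(t)\le(1+|u-t|)^C$ for $u,t\ge0$. We have
\[
v'(t)=w(0)k(t)+\int_0^\infty w'(u)k(t-u)\,\rd u
\]
and
\[
v''(t)=w(0)k'(t)+w'(0)k(t)+\int_0^\infty w''(u)k(t-u)\,\rd u .
\]
Since $k$ and $k'$ decay at least exponentially in both directions, $v\asymp w$ on
$[1,\infty)$ and all the assertions about $v$ hold.

For $u\ge2$, restricting the defining integral to $u/2\le z\le u$ shows that
$uw(u)\le18\bar M(e^u)$. By Lemma \ref{lem:first},
$M(r)\le C(\log r)w(\log r)\le C\bar M(r)$ for $r\ge e^2$. Hence $M\le C\bar M$ on
$[1,\infty)$, and we replace $w$ by $w/C$.

\subsection{Proof of Lemma \ref{lem:cond}}
\emph{Properties of $j$.} In Case II the assertions about $j$ are immediate. In Case I
put $\ell=v'/v$, so that $\ell=O(1/t)$ and $\ell'=O(1/t^2)$. Since $v(2t)\le Cv(t)$, we
have $j=O(1/t)$. Since $v\le Ct^2$, we have $t^2j\to\infty$. Next, $j^2v$ is the
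derivative of $1/\int_t^\infty\rd z/v(z)$, which tends to infinity, so
$\int j^2v\,\rd t=\infty$. For $t\ge1$,
\[
(\log j)'=j-\ell=O(1/t),\qquad(\log j)''=j(j-\ell)-\ell'=O(1/t^2).
\]
In both cases, therefore,
\begin{equation}\label{moderate}
(1+|z|)^{-C}\le j(t+z)/j(t)\le(1+|z|)^C\qquad(t,z\in\mbR).
\end{equation}
Given $\log\|X_2\|=t$ we have $\log\|Y_2\|=t-\frac12\log S$, and \eqref{cond.1} follows
from \eqref{moderate}. The left side of \eqref{cond.2} is
\[
\Lambda(\mu_1,t)=E_{\mu_1}\bigl[j(t-\tfrac12\log S)(X_1-\tau_cR)
\{R\,d(\omega,t-\log R)-\mu_1\}\bigr].
\]

\emph{Large $|\mu_1|$.} By Lemmas \ref{lem:first} and \ref{lem:oned}, if $\mu_*(n,p)$ is
small enough, then
\[
(X_1-\tau_cR)(Rd-\mu_1)\le-X_1\mu_1+(R^2+\mu_1^2)/4 .
\]
Given $S$, the right side has mean $-\mu_1^2/2+(1+S)/4$. By \eqref{moderate},
$\Lambda\le j(t)(C-\mu_1^2/C)$ for all $\mu_1$ and $t$. As $j$ is bounded, this proves
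\eqref{cond.2} for $\mu_1$ outside a compact interval $I$, which we take to contain
$\mu_0$. It also shows that $\Lambda$ is bounded above. It remains to prove that
$\Lambda\le-c_2j(t)^2$ for some $c_2>0$, all $\mu_1\in I$ and all large $t$.

[Case II] As $t\to\infty$, $e^{-ct}v(t)$ increases to $2\int e^{-cz}k(z)\rd z<\infty$.
So $d(\omega,t)\to d_c(\omega)$. By dominated convergence,
$\Lambda(\mu_1,t)\to D_c(\mu_1)$ uniformly on $I$, and Lemma \ref{lem:oned} applies.

[Case I] Let $t\ge2$, and write $O_z$ for a term bounded by $C(1+|z|)^C/t^2$. For all
$z\in\mbR$,
\begin{equation}\label{taylor}
\frac{v(t+z)}{v(t)}=1+\ell(t)z+O_z,\qquad
\frac{j(t+z)}{j(t)}=1+\{j(t)-\ell(t)\}z+O_z .
\end{equation}
For $z\ge-t/2$ this is Taylor's theorem. For $z<-t/2$ we have $1\le4z^2/t^2$, and every
term is $O_z$, by \eqref{moderate} and the monotonicity of $v$.

Insert the first expansion, with $z+\log\rho$ in place of $z$, into \eqref{d}. The terms
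$\ell(t)z$ cancel between numerator and denominator to first order. Uniformly in
$\omega$, we get
\begin{equation}\label{d.exp}
d(\omega,t+z)=d_0(\omega)+\ell(t)\dot d(\omega)+O_z .
\end{equation}
Indeed, the quotient can be expanded when $t$ is large and $1+|z|$ is below a small fixed
power of $t$. Otherwise \eqref{d.exp} holds, with a larger $C$, because $d$, $d_0$ and
$\ell\dot d$ are bounded.

By \eqref{taylor} and \eqref{d.exp}, uniformly on $I$,
\[
\Lambda/j(t)=D_0(\mu_1)+\ell(t)P_1(\mu_1)-\{j(t)-\ell(t)\}P_2(\mu_1)+O(t^{-2}),
\]
where
\begin{align*}
P_1(\mu_1)&=E_{\mu_1}[(X_1-\tau_0R)R\,\dot d(\omega)],\\
P_2(\mu_1)&=E_{\mu_1}[(X_1-\tau_0R)(Rd_0(\omega)-\mu_1)\tfrac12\log S]
\end{align*}
are smooth functions. By definition, $P_1(\mu_0)=-\beta$.

To evaluate $P_2(\mu_0)$, note that $X_1-\tau_0R=R(\omega-\tau_0)$ and
$\frac12\log S=\log R+\frac12\log(1-\omega^2)$. By \eqref{bayes.id}, the term
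$\log(1-\omega^2)$ contributes nothing. Differentiating \eqref{bayes.id} at $c=0$ gives
\[
E_{\mu_0}[R(Rd_0-\mu_0)\log R\mid\omega]=-E_{\mu_0}[R^2\dot d\mid\omega],
\]
so $P_2(\mu_0)=\beta$. The terms in $\ell$ thus cancel at $\mu_1=\mu_0$. By Lemma
\ref{lem:oned},
\[
\frac{\Lambda}{j(t)}\le-\frac{(\mu_1-\mu_0)^2}{2}-\beta j(t)
+\frac{C|\mu_1-\mu_0|}{t}+\frac C{t^2}\le-\beta j(t)+\frac{C'}{t^2}.
\]
Since $t^2j(t)\to\infty$, we conclude that $\Lambda\le-\beta j(t)^2/2$ for large $t$.

\section{Preliminary results for lemmas in Appendix \ref{app:A}}\label{app:C}
The notation is that of Section \ref{sec:adm} and Appendix \ref{app:A}.

\begin{lemma}\label{lem:elem}
We have
\begin{gather*}
\frac1\xi\le\frac{\jb{\mu}}{\jb{Z}}\le\xi,\qquad
\frac1{1+V}\le\frac{\jb{Y}^2}{\jb{Z}^2}\le1+\frac1V,\qquad
\jb{\mu}\le\xi^2\jb{Y},\qquad\rho^2\le\xi\jb{Z}^2,\\
|t-\hat t|\le\xi,\qquad|u-\hat u|\le2\xi^2/\jb{Z}.
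\end{gather*}
\end{lemma}
\begin{proof}
The map $\jb{\cdot}$ is $1$-Lipschitz and at least $1$, and $\jb{Z}^2/\jb{Y}^2$ lies
between $1$ and $V$. This gives all but the last inequality. For that one, note that
$u-\hat u=\log(\jb{\mu}/\rho)$,
\[
\Bigl|\log\frac{\jb{\mu}}{\jb{Z}}\Bigr|
\le\frac{\|Z-\mu\|}{\min(\jb{\mu},\jb{Z})}\le\frac{\xi^2}{\jb{Z}},\qquad
\Bigl|\log\frac{\rho^2}{\jb{Z}^2}\Bigr|
\le\min\Bigl(|\log V|,\frac{|V-1|}{\|Z\|^2}\Bigr)\le\frac{2\xi}{\jb{Z}^2}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:post}
We have $E_*[\rho^2]\ge1/C$, $E_*[\kappa(Z)^2]\le E_*[\xi^2]\le C\jb{Y}^{1/4}$ and
$\kappa(z)\le C\jb{z}$.
\end{lemma}
\begin{proof}
Given $Y=y$, the law of $(\mu,\rho)$ is proportional to
\begin{equation}\label{post}
\rho^{N-1}\exp\{-\rho^2/(2\jb{y}^2)\}\,\phi(\rho y/\jb{y}-\mu)\,\rd\rho\,G(\rd\mu).
\end{equation}
The function $m$ is positive and continuous. So on $\rho\le2$ the $\rho$-marginal of
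\eqref{post} lies between two positive multiples of $\rho^{N-1}\rd\rho$, uniformly in
$y$. Hence the total mass of \eqref{post} and the posterior probability of $\rho\ge1$
are both bounded below. The first claim follows.

Next use $1\le\xi^{2K}\jb{y}^K\jb{\mu}^{-K}$, the bound
$\xi^{k+2K}\phi(Z-\mu)\le C_k(2+V+|\log V|)^{k+2K}$, and
$\rho^{N-1}\rd\rho=\frac12\jb{y}^NV^{N/2-1}\rd V$. They give
$E_*[\xi^k]\le C_k\jb{y}^{N+K}$ for every $k\ge1$. Taking $k=8(N+K)$ and applying
Jensen's inequality yields the bound on $E_*[\xi^2]$.

Finally, $\kappa(Z)\le E[\|Z-\mu\|\mid Z]\le E[\xi\mid Z,V]$, which gives the bound on
$E_*[\kappa(Z)^2]$. By Jensen's inequality it also gives
\[
e^{\kappa(z)^2/4}\le
\frac{\int e^{-\|z-\mu\|^2/4}G(\rd\mu)}{\int e^{-\|z-\mu\|^2/2}G(\rd\mu)}
\le C\jb{z}^Ke^{\|z\|^2}.\qedhere
\]
\end{proof}

Put $A^{(0)}=1+M$ and $A^{(1)}=A$. For $l\in\{0,1\}$ and $r\ge1$, let
$\rd Q_{l,r}=\jb{Y}^{-2l}1\{\jb{Y}\le r\}\rd Q$. Call a nonnegative function $U$ of
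$(\mu,Z,V)$ \emph{tame} if, for every $k\ge1$, there is a $C_k$ with
\[
\int U^k\rd Q_{l,r}\le C_kA^{(l)}(r^2)\qquad(l\in\{0,1\},\ r\ge1).
\]

\begin{lemma}\label{lem:tame}
\begin{enumerate}
\item For $k\ge0$, $l\in\{0,1\}$ and $r\ge1$,
\begin{equation}\label{basic}
\int\xi^k(1+V^{-1/4})\jb{\mu}^{-2l}1\{\jb{\mu}\le\xi^2r\}\,\rd Q\le C_kA^{(l)}(r^2).
\end{equation}
\item The variables $\xi$ and $\kappa(Z)$ are tame. Tameness is preserved by sums,
products, $E_*$ and $\tE$.
\item If $U$ is tame, then for $r\ge1$
\begin{equation}\label{tame.int}
\int_{\jb{Y}\le r}\jb{Z}^{-2}U\,\rd Q\le C_UA(r^2),\qquad
\int_{\jb{Y}\le r}\kappa(Z)^2U\,\rd Q\le C_UB(r^2).
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
[Part 1] Given $\mu$, the variable $\xi^k(1+V^{-1/4})$ has a finite mean that does not
depend on $\mu$. This handles the region $\jb{\mu}\le r^2$. On $\jb{\mu}>r^2$ the
indicator forces $\jb{\mu}\le\xi^4$, so it is at most $\xi^{4K}\jb{\mu}^{-K}$. That
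region contributes at most a constant.

[Part 2] From \eqref{basic} and $\jb{\mu}\le\xi^2\jb{Y}$ we get
\begin{equation}\label{basic2}
\int\xi^k(1+V^{-1/4})\,\rd Q_{l,r}\le C_kA^{(l)}(r^2).
\end{equation}
So $\xi$ is tame. Closure under sums and products is clear. The density
$\rd Q_{l,r}/\rd Q$ is a function of $Y$, so by Jensen's inequality conditional
expectation given $Y$ or given $(Z,V)$ preserves tameness. In particular
$\kappa(Z)\le E[\xi\mid Z,V]$ is tame. For $\tE$, use \eqref{basic2}, $V\le\xi$ and
\[
(\tE[U])^k\le(E_*[VU^{8k}])^{1/8}(E_*[V])^{-1/8}\le1+E_*[VU^{8k}]+E_*[V^{-1/4}].
\]

[Part 3] Let $g\ge0$. Apply Young's inequality to the product of
$g\jb{Y}^2/\jb{Z}^2$ and $U$, and use Lemma \ref{lem:elem}. This gives
\[
\jb{Z}^{-2}gU\le\jb{Z}^{-2}(1+1/V)^\epsilon g^{1+\epsilon}
+\jb{Y}^{-2}U^{1+1/\epsilon}.
\]
Over $\jb{Y}\le r$, the second term has integral at most $C_UA(r^2)$. For $g=1$ so does
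the first, by \eqref{basic}. This proves the first inequality.

Now take $g=\jb{Z}^2\kappa(Z)^2$. Given $Z$, the variable $V$ is $\chi^2_n$, so the first
term has integral at most $CJ(r^2)$ over $\jb{Z}\le r^2$. If $\jb{Z}>r^2$ and
$\jb{Y}\le r$, then $\jb{Z}\le1+V\le\xi$ and $\jb{\mu}\le\xi^2$. There the first term is
at most $C\xi^3(1+V^{-1/4})$ by Lemma \ref{lem:post}, and its integral is bounded by
\eqref{basic} with $r=1$ and $l=0$.

The second integral in \eqref{tame.int} is thus at most $C_U\{A(r^2)+J(r^2)\}$. It is
also at most $C_U\{1+M(r^2)\}$, because $\kappa(Z)^2U$ is tame. Taking the smaller bound
finishes the proof.
\end{proof}

\end{document}
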